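\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Lop}{\mathcal L}
\newcommand{\Cop}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Short Proof of Existence and Uniqueness for Hamilton--Jacobi--Bellman Integro-Differential Equations with Non-Lipschitz Running Costs}
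\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Wu and Zhang on the Hamilton--Jacobi--Bellman equation of a recursive control problem with jumps. The forward coefficients and the terminal cost are Lipschitz. The generator is continuous, monotone with polynomial growth in the backward variable, nondecreasing in the jump variable, and uniformly continuous in the state, Brownian, jump and control variables. One energy estimate for a shifted positive part solves the backward equation, gives the dynamic programming principle, and shows directly that the value function is a viscosity solution. One comparison argument, based on Alexandrov's theorem, gives comparison for bounded continuous sub- and supersolutions and, when the jump amplitudes are uniformly bounded, uniqueness in the growth class of Wu and Zhang. It also gives uniqueness among solutions of polynomial growth without the bound on the jumps.
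\end{abstract}

\section{Introduction}

When the cost of a controlled jump-diffusion is given by a backward stochastic differential equation (BSDE), dynamic programming leads to a Hamilton--Jacobi--Bellman (HJB) equation with two nonlocal terms. It reads
\begin{equation}\label{eq:hjb}
\begin{cases}
\partial_tu+\sup_{v\in U}\bigl\{\Lop u+f(t,x,u,\sigma^\top Du,\Cop u,v)\bigr\}=0&\text{in }[0,T)\times\R^n,\\
u(T,\cdot)=h,
\end{cases}
\end{equation}
where, with $b,\sigma$ evaluated at $(t,x,v)$ and $\gamma$ at $(t,x,v,e)$,
\begin{align*}
\Lop u(t,x,v)&=\tfrac12\tr(\sigma\sigma^\top D^2u)+b\cdot Du
+\int_E\bigl(u(t,x+\gamma)-u(t,x)-Du(t,x)\cdot\gamma\bigr)\lambda(\mathrm de),\\
\Cop u(t,x,v)&=\int_E\bigl(u(t,x+\gamma)-u(t,x)\bigr)\ell(t,e)\lambda(\mathrm de).
\end{align*}
This paper concerns viscosity solutions of \eqref{eq:hjb} for generators $f(t,x,y,z,k,v)$ that need not be Lipschitz in any variable.

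For Lipschitz generators, Peng \cite{Peng} connected recursive control with HJB equations. Barles, Buckdahn and Pardoux \cite{BBP} treated uncontrolled equations with jumps, and Li and Peng \cite{LP} the controlled ones. In the absence of jumps, Pu and Zhang \cite{PZ} allowed generators that are monotone in $y$ and do not depend on $z$, and Zhuo, Dong and Pu \cite{ZDP} added a uniformly continuous dependence on $z$.

Wu and Zhang \cite{WZ} recently proved existence and uniqueness with both jumps and non-Lipschitz generators. They solve the BSDE by combining the monotone theory of Kruse and Popier \cite{KP} with inf-convolutions and Girsanov transformations. They then approximate $f$ by a second, two-parameter family, apply the theorem of Li and Peng to its members, and pass to the limit twice with a stability theorem for viscosity solutions. Comparison comes from the nonlocal Jensen--Ishii lemma of Barles and Imbert \cite{BI}, and a separate perturbation argument handles unbounded solutions. Our aim is a shorter route to the same theorem. Beyond standard stochastic calculus, we use only the solvability of Lipschitz forward and backward equations and Alexandrov's theorem on convex functions.

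The first simplification concerns existence. For every $\delta>0$, the generator satisfies a one-sided Lipschitz inequality up to an additive error $\delta$; this is also exploited in \cite{MFS,WZ}. If $V$ is the difference of two backward processes on $[t,S]$, replacing $V_s$ by $V_s-\delta(S-s)$ cancels the error exactly. It\^o's formula for the squared positive part then gives a bound in which $\delta$ is multiplied by $S-t$, and not by a constant that grows as $\delta\downarrow0$. Such a bound can be divided by $S-t$, so it yields the viscosity inequalities for $f$ itself. No change of measure and no approximating control problem is needed. The squared positive part is a classical tool for comparing BSDEs; see \cite{GS,KS} for equations with jumps. The pasting of controls and the subtraction of a test function along the state process follow \cite{Peng,LP}. Xiao, Fan and Tian \cite{XFT} derived the viscosity property from a small-time expansion of the BSDE in the Brownian Lipschitz case, and noted that this approach extends to monotone generators. Our Lemma~\ref{lem:test} plays the role of that expansion, uniformly in the control.

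The second simplification concerns uniqueness. We return to Jensen's method \cite{Jensen,CIL} and evaluate the equation on sup-convolutions at points of twice differentiability. The integrals then need not be split into small and large jumps. Pointwise evaluation of nonlocal operators is familiar from Caffarelli and Silvestre \cite{CS}. The closest argument we know is that of Della Corte, Fuchs, Kraaij and Nendel \cite{DFKN}, who use test functions and couplings to compare bounded solutions of stationary equations without the nonlinear dependence on $\Cop u$. Our reference function is a variant of the one in \cite{BBP,WZ}. It is valid on a time interval whose length does not depend on $\delta$, so bounded and unbounded solutions are treated together.

The main result is as follows. Under Assumption~\ref{ass}, which is the standing assumption of \cite{WZ}, the value function is a deterministic, continuous viscosity solution of \eqref{eq:hjb} with linear growth (Theorems~\ref{thm:dpp} and~\ref{thm:exist}). Comparison holds between a continuous subsolution bounded above and a continuous supersolution bounded below (Theorem~\ref{thm:comp}). Under the additional bound (A8) on the jump amplitudes, the value function is the only solution in the class $\Gamma$ defined in Section~\ref{sec:uniq} (Theorem~\ref{thm:uniq}). These statements contain Theorems~4.9, 5.2 and~5.4 of \cite{WZ}. Our proof also gives comparison and uniqueness under polynomial growth without (A8).

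Section~\ref{sec:prelim} proves the energy estimate and solves the BSDE. Section~\ref{sec:dpp} contains the dynamic programming principle, Section~\ref{sec:hjb} the viscosity property, and Section~\ref{sec:uniq} comparison and uniqueness.

\section{Preliminaries}\label{sec:prelim}

On a complete probability space, let $W$ be a $d$-dimensional Brownian motion and let $\mu$ be an independent Poisson random measure with marks in $E=\R^{d_e}\setminus\{0\}$. Its intensity $\lambda$ satisfies $\int_E(1\wedge|e|^2)\lambda(\mathrm de)<\infty$, and $\tilde\mu$ is the compensated measure. We write $(\F_s)$ for the augmented filtration of $(W,\mu)$ and $\E_s=\E[\,\cdot\mid\F_s]$. The norm and inner product of $L^2(\lambda)$ are $\|\cdot\|$ and $\ang{\cdot,\cdot}$. For processes, $L^p$ and convergence in measure refer to $\mathrm ds\otimes\Pp$. We put $a^\pm=\max(\pm a,0)$ and $\ang x=(1+|x|^2)^{1/2}$.

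Let $\Hs[t,S]$ be the space of triples $(Y,Z,K)$, with $Y$ real, adapted and c\`adl\`ag, $Z$ progressively measurable and $K=K_s(e)$ predictable, such that
\[
\E\Bigl[\sup_{t\le s\le S}|Y_s|^2+\int_t^S\bigl(|Z_s|^2+\|K_s\|^2\bigr)\dd s\Bigr]<\infty .
\]
Fix $T>0$ and a nonempty compact set $U\subset\R^{d_v}$. Let $\U_t$ be the set of predictable $U$-valued processes on $[t,T]$. For $x\in\R^n$ and $v\in\U_t$, the controlled system on $[t,T]$ is
\begin{align}
X_s&=x+\int_t^sb(r,X_r,v_r)\dd r+\int_t^s\sigma(r,X_r,v_r)\dd W_r+\int_t^s\!\!\int_E\gamma(r,X_{r-},v_r,e)\,\tilde\mu(\mathrm dr,\mathrm de),\label{eq:sde}\\
Y_s&=h(X_T)+\int_s^Tf\bigl(r,X_r,Y_r,Z_r,\ang{\ell_r,K_r},v_r\bigr)\dd r-\int_s^TZ_r\cdot\mathrm dW_r-\int_s^T\!\!\int_EK_r(e)\,\tilde\mu(\mathrm dr,\mathrm de),\label{eq:bsde}
\end{align}
where $\ell_r=\ell(r,\cdot)$. We add the superscript $t,x;v$ when needed.

\begin{assumption}\label{ass}
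The coefficients are deterministic and measurable. There are constants $L>0$, $\kappa\in\R$ and $p_0\ge1$ such that the following hold for all values of the arguments.
\begin{enumerate}[label=(A\arabic*),itemsep=1pt]
\item $b,\sigma,\gamma,\ell$ are continuous in $t$, and $f$ is continuous in $(t,y)$.
\item $b$ and $\sigma$ are $L$-Lipschitz in $(x,v)$, and $|b|+|\sigma|\le L(1+|x|)$.
\item $\gamma$ is $L(1\wedge|e|)$-Lipschitz in $(x,v)$, $|\gamma|\le L(1\wedge|e|)(1+|x|)$, and $0\le\ell\le L(1\wedge|e|)$.
\item $h$ is $L$-Lipschitz.
\item $f-\kappa y$ is nonincreasing in $y$, and $|f(t,0,y,0,0,v)-f(t,0,0,0,0,v)|\le L(1+|y|^{p_0})$.
\item $f$ is nondecreasing in $k$.
\item For a continuous nondecreasing $\varpi$ with $\varpi(0)=0$ and $\varpi(r)\le L(1+r)$,
\begin{multline*}
|f(t,x,y,z,k,v)-f(t,x',y,z',k',v')|\\
\le\varpi(|x-x'|)+\varpi(|z-z'|)+\varpi(|k-k'|)+\varpi(|v-v'|).
\end{multline*}
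\end{enumerate}
\end{assumption}

Assumption~\ref{ass} is in force throughout. Unless stated otherwise, $C$ depends only on the data, and further dependence is shown by subscripts. We may take $\kappa=0$. Indeed, if $\kappa>0$, multiplying $(Y_t,Z_t,K_t)$ and $u(t,\cdot)$ by $e^{\kappa t}$ replaces $h$ by $e^{\kappa T}h$ and $f$ by
\[
e^{\kappa t}f(t,x,e^{-\kappa t}y,e^{-\kappa t}z,e^{-\kappa t}k,v)-\kappa y
\]
in both \eqref{eq:bsde} and \eqref{eq:hjb}. The new data satisfy Assumption~\ref{ass} with $\kappa=0$.

By (A1), (A5) and (A7), $f$ is jointly continuous and
\begin{equation}\label{eq:growth}
|f(t,x,y,z,k,v)|\le C(1+|x|+|y|^{p_0}+|z|+|k|).
\end{equation}
For each $\delta>0$ there is $N_\delta$ with $\varpi(r)\le\delta/4+N_\delta r$ for all $r\ge0$. If $y\ge y'$, replacing $(y,k)$ by $(y',k\vee k')$ can only increase $f$. Hence, \emph{whenever $y\ge y'$},
\begin{multline}\label{eq:key}
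f(t,x,y,z,k,v)-f(t,x',y',z',k',v')\\
\le\delta+N_\delta\bigl(|x-x'|+|z-z'|+(k-k')^++|v-v'|\bigr).
\end{multline}

We use two classical facts. First, \eqref{eq:sde} has a unique solution, and $\sup_s|X_s|$ has all moments. The martingale moment inequalities and Gronwall's lemma (see \cite{Kunita}) give, for $p\ge2$ and $s\le r$,
\begin{gather}
\E|X_s-x|^p\le C_p(1+|x|^p)(s-t),\qquad \E_s|X_r|^2\le C(1+|X_s|^2),\label{eq:mom}\\
\E_s|X_r-X'_r|^2\le C\bigl(|X_s-X'_s|^2+d_s(v,v')^2\bigr),\qquad d_s(v,v')^2:=\E_s\int_s^T|v_a-v'_a|^2\dd a.\label{eq:sdestab}
\end{gather}
Here $X=X^{t,x;v}$, $X'=X^{t',x';v'}$ and $t,t'\le s$. Second, a BSDE driven by $W$ and $\tilde\mu$ has a unique solution in $\Hs[t,T]$ if its terminal value is square integrable and its generator is progressively measurable, bounded, and uniformly Lipschitz in $(y,z,K)\in\R\times\R^d\times L^2(\lambda)$; see \cite{TL,BBP}.

The whole existence proof rests on the next lemma.

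\begin{lemma}[Shifted energy estimate]\label{lem:energy}
Let $(V,Z,K)\in\Hs[t,S]$, with $S\le T$, satisfy
\[
\mathrm dV_r=-\alpha_r\dd r+Z_r\cdot\mathrm dW_r+\int_EK_r(e)\,\tilde\mu(\mathrm dr,\mathrm de),
\]
where $\alpha$ is progressively measurable with integrable paths. Suppose that, for constants $\delta,N\ge0$ and a nonnegative process $R\in L^2$,
\begin{equation}\label{eq:hyp}
\alpha\le\delta+N(|Z|+\|K^+\|)+R\qquad\text{a.e.\ on }\{V>0\}.
\end{equation}
Then, for each $s\in[t,S]$, almost surely,
\begin{align}
V_s&\le\delta(S-s)+C_N\Bigl(\E_s\Bigl[(V_S^+)^2+\int_s^SV_r^+R_r\dd r\Bigr]\Bigr)^{1/2},\label{eq:en1}\\
V_s&\le\delta(S-s)+C_N\Bigl(\E_s\Bigl[(V_S^+)^2+(S-s)\int_s^SR_r^2\dd r\Bigr]\Bigr)^{1/2}.\label{eq:en2}
\end{align}
\end{lemma}

\begin{proof}
Let $\Phi(y)=(y^+)^2$. The remainder $\Phi(y+k)-\Phi(y)-\Phi'(y)k$ lies in $[0,k^2]$, and equals $k^2$ when $y,k>0$. It\^o's formula holds for $\Phi$ with $\Phi''=2\cdot\1_{(0,\infty)}$. This follows by dominated convergence from the formula for the $C^2$ functions that vanish on $(-\infty,0]$ and have second derivative $2\min(my^+,1)$.

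Apply it to $V_r-\delta(S-r)$, and put $P_r=(V_r-\delta(S-r))^+$. The stochastic integrals are martingales: for those with integrands $2P_{r-}Z_r$ and $2P_{r-}K_r$ use the Burkholder--Davis--Gundy inequality, and for the remainder use the integrable bound $K^2$. Since $P>0$ implies $V>0$, the drift of $P^2$ is at least
\[
\1_{\{P>0\}}\bigl(-2P(\alpha-\delta)+|Z|^2+\|K^+\|^2\bigr)\ge-2N^2P^2-2PR .
\]
Thus, for $s<S$ and $\beta\ge0$,
\[
P_s^2\le\E_s\Bigl[e^{\beta(S-s)}(V_S^+)^2+\int_s^Se^{\beta(r-s)}\bigl(2P_rR_r-(\beta-2N^2)P_r^2\bigr)\dd r\Bigr].
\]
The choice $\beta=2N^2$ gives \eqref{eq:en1}. The choice $\beta=2N^2+1/(S-s)$ gives \eqref{eq:en2}, because $2PR-P^2/(S-s)\le(S-s)R^2$.
\end{proof}

Since $\ell\ge0$, we have $\ang{\ell_r,K}^+\le C\|K^+\|$. So by \eqref{eq:key}, the difference of two processes with generator $f$ satisfies \eqref{eq:hyp} for every $\delta>0$, with $N=CN_\delta$. The process $R$ collects the differences in $x$ and $v$ and any additional drift. In this situation we write $C_\delta$ for $C_N$.

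\begin{theorem}[Well-posedness and stability]\label{thm:bsde}
Equation \eqref{eq:bsde} has a unique solution in $\Hs[t,T]$, and $|Y_s|\le C(1+|X_s|)$. For $\delta>0$ and $t,t'\le s\le T$, almost surely,
\begin{equation}\label{eq:stab}
|Y_s^{t,x;v}-Y_s^{t',x';v'}|\le\delta T+C_\delta\bigl(|X_s^{t,x;v}-X_s^{t',x';v'}|+d_s(v,v')\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Given two solutions, apply \eqref{eq:en2} on $[s,T]$ to $V=\pm(Y-Y')$ with $R=N_\delta(|X-X'|+|v-v'|)$. By (A4) and \eqref{eq:sdestab}, this gives \eqref{eq:stab}. With equal data and $\delta\downarrow0$ we obtain uniqueness of $Y$, hence of its martingale part, hence of $(Z,K)$.

For existence we truncate and mollify, as is customary for monotone generators \cite{Pardoux}. Let $f_m$ be the convolution of $(-m)\vee(f\wedge m)$, in the variables $(y,z,k)$, with a smooth probability density supported in the ball of radius $1/m$. Then $f_m$ is bounded and uniformly Lipschitz in $(y,z,k)$, and $f_m\to f$ locally uniformly. Both operations preserve \eqref{eq:key}, whose right side is nonnegative and translation invariant. Also \eqref{eq:growth} holds uniformly in $m$. Let $(Y^m,Z^m,K^m)$ solve \eqref{eq:bsde} with generator $f_m$, and put
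\[
\Theta^m_r=(r,X_r,Y^m_r,Z^m_r,\ang{\ell_r,K^m_r},v_r),\qquad R^m=|f_m(\Theta^m)-f(\Theta^m)|.
\]

Apply \eqref{eq:en2} to $\pm Y^m$ with $\delta=1$ and $R_r=|f_m(r,X_r,0,0,0,v_r)|$. By \eqref{eq:mom} and right continuity, almost surely
\begin{equation}\label{eq:Ym}
|Y^m_s|\le C(1+|X_s|)\qquad\text{for all }s\text{ and }m.
\end{equation}
It\^o's formula for $|Y^m|^2$, with \eqref{eq:growth}, \eqref{eq:Ym} and Young's inequality, shows that $|Z^m|$ and $\|K^m\|$ are bounded in $L^2$. Therefore $\Theta^m$, $f_m(\Theta^m)$ and $R^m$ are bounded in $L^2$. Chebyshev's inequality and the local uniform convergence of $f_m$ give $R^m\to0$ in measure. The family $(1+|X|)R^m$ is uniformly integrable by the Cauchy--Schwarz inequality, so it tends to $0$ in $L^1$.

Now apply \eqref{eq:en1} to $\pm(Y^m-Y^l)$ with $R=R^m+R^l$. By \eqref{eq:Ym},
\[
\sup_s\E|Y^m_s-Y^l_s|^2\le2\delta^2T^2+C_\delta\,\E\int_t^T(1+|X_r|)(R^m_r+R^l_r)\dd r .
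\]
As $\delta$ is arbitrary, $(Y^m)$ is Cauchy in $L^2$. It\^o's formula then gives
\[
\E\int_t^T\bigl(|Z^m-Z^l|^2+\|K^m-K^l\|^2\bigr)\dd r\le2\,\E\int_t^T|Y^m-Y^l|\,|f_m(\Theta^m)-f_l(\Theta^l)|\dd r\longrightarrow0 .
\]
Let $(Y,Z,K)$ and $\Theta$ be the limits. Then $f_m(\Theta^m)\to f(\Theta)$ in measure, and hence in $L^1$. The right sides of the approximating equations therefore converge uniformly in $s$, in probability. This provides an adapted c\`adl\`ag version of $Y$ that satisfies \eqref{eq:bsde} and the bound \eqref{eq:Ym}.
\end{proof}

\section{Dynamic programming principle}\label{sec:dpp}

The value function of the control problem is
\[
u(t,x)=\esssup_{v\in\U_t}Y_t^{t,x;v}.
\]
Because \eqref{eq:stab} holds almost surely at every intermediate time, we can prove the dynamic programming principle without introducing random initial states.

\begin{theorem}[Dynamic programming principle]\label{thm:dpp}
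The function $u$ is deterministic, $u(T,\cdot)=h$, and for every $\delta>0$,
\begin{equation}\label{eq:ureg}
|u(t,x)|\le C(1+|x|),\qquad|u(t,x)-u(t,x')|\le\delta T+C_\delta|x-x'|.
\end{equation}
Moreover, for $t\le s\le T$ and $v\in\U_t$:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item $Y_s^{t,x;v}\le u(s,X_s^{t,x;v})$ almost surely;
\item for each $\varepsilon>0$ there is $v'\in\U_t$, equal to $v$ on $[t,s]$, such that $Y_s^{t,x;v'}\ge u(s,X_s^{t,x;v})-\varepsilon$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(\F^s_r)_{r\ge s}$ be the augmented filtration of the increments of $(W,\mu)$ after time $s$. Let $\U^s\subset\U_s$ consist of the controls that are predictable for it. For $w\in\U^s$ the system can be solved in this smaller filtration, so by uniqueness $Y_s^{s,x;w}$ is a constant. Define
\[
\bar u(s,x)=\sup_{w\in\U^s}Y_s^{s,x;w}.
\]
Then $\bar u(T,\cdot)=h$, and $\bar u$ satisfies \eqref{eq:ureg} by Theorem~\ref{thm:bsde}. It suffices to prove (i) and (ii) for $\bar u$, since (i) with $s=t$ then gives $u=\bar u$. Write $X=X^{t,x;v}$.

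(i) Consider the controls $w=\sum_i\1_{A_i}w^i$, where $(A_i)$ is a finite $\F_s$-measurable partition of $\Omega$ and $w^i\in\U^s$. They are dense in $\U_s$ for the $L^2$ norm. To see this, consider the subsets of $\Omega\times(s,T]$ that agree with an $(\F^s_r)$-predictable set over each cell of some such partition. They form an algebra, which generates the predictable $\sigma$-field because $\F_r=\F_s\vee\F^s_r$. Now approximate a control by one with finitely many values, and approximate its level sets in measure by sets of this algebra.

On $A_i$ we have $d_s(v,w^i)=d_s(v,w)$. Comparing $Y_s^{t,x;v}$ with $Y_s^{s,x';w^i}$ on $A_i$ by \eqref{eq:stab}, we get
\[
Y_s^{t,x;v}\le\bar u(s,x')+\delta T+C_\delta\bigl(|X_s-x'|+d_s(v,w)\bigr).
\]
Letting $w\to v$ in $L^2$ on $[s,T]$ removes the last term. The resulting inequality holds almost surely for all rational $x'$ and $\delta$ at once. Let $x'\to X_s(\omega)$, and then $\delta\downarrow0$.

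(ii) Choose $\delta,\rho>0$ with $\delta T+C_\delta\rho\le\varepsilon/3$. Partition $\R^n$ into countably many nonempty Borel sets $B_i$ of diameter at most $\rho$. Pick $x_i\in B_i$ and $w^i\in\U^s$ with $Y_s^{s,x_i;w^i}\ge\bar u(s,x_i)-\varepsilon/3$. Let $v'=v$ on $[t,s]$ and $v'=\sum_i\1_{\{X_s\in B_i\}}w^i$ on $(s,T]$. Then $X^{t,x;v'}=X$ on $[t,s]$. On $\{X_s\in B_i\}$ we have $d_s(v',w^i)=0$, so \eqref{eq:stab} and \eqref{eq:ureg} give
\[
Y_s^{t,x;v'}\ge Y_s^{s,x_i;w^i}-\varepsilon/3\ge\bar u(s,x_i)-2\varepsilon/3\ge\bar u(s,X_s)-\varepsilon.\qedhere
\]
\end{proof}

\begin{remark}
The semigroup form of the principle is not needed below, but it follows at once. Let $G^v$ be the value at time $t$ of the solution of the backward equation on $[t,s]$ with terminal value $u(s,X_s^{t,x;v})$. This solution exists, since the construction in Theorem~\ref{thm:bsde} uses only the linear growth of $h$. Lemma~\ref{lem:energy} with $R=0$ turns (i) and (ii) into $Y_t^{t,x;v}-\delta T\le G^v\le Y_t^{t,x;v'}+\delta T+C_\delta\varepsilon$. Hence $u(t,x)=\esssup_vG^v$.
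\end{remark}

\section{Hamilton--Jacobi--Bellman integro-differential equation}\label{sec:hjb}

For $\varphi\in C^{1,2}$ put
\[
H[\varphi](t,x,v)=\partial_t\varphi+\Lop\varphi+f(t,x,\varphi,\sigma^\top D\varphi,\Cop\varphi,v).
\]
No growth condition on $\varphi$ is needed, because the jumps from $x$ have size at most $L(1+|x|)$. We use the global formulation of viscosity solutions, as in \cite[Definition~4.1]{WZ}, and normalize test functions by adding a constant.

\begin{definition}
Let $I\subset[0,T]$ be a compact interval. A function $w\in C(I\times\R^n)$ is a \emph{subsolution at} $(t,x)$ if $\sup_vH[\varphi](t,x,v)\ge0$ for every $\varphi\in C^{1,2}(I\times\R^n)$ with $\varphi\ge w$ and $\varphi(t,x)=w(t,x)$. It is a \emph{subsolution on} $I\times\R^n$ if this holds at all points with $t$ in the interior of $I$. Supersolutions are defined by reversing both inequalities. A \emph{viscosity solution} of \eqref{eq:hjb} is a function $w\in C([0,T]\times\R^n)$ with $w(T,\cdot)=h$ that is a sub- and a supersolution at every point of $[0,T)\times\R^n$.
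\end{definition}

The following estimate gives both continuity in time and the viscosity inequalities.

\begin{lemma}[Comparison with a smooth function]\label{lem:test}
Let $\varphi\in C^{1,2}([0,T]\times\R^n)$ have bounded derivatives, and let $t<S\le T$ and $x\in\R^n$. For $v\in\U_t$ and $X=X^{t,x;v}$, set
\[
\mathcal E^\pm(v)=\Bigl(\E\Bigl[\bigl((u-\varphi)^\pm(S,X_S)\bigr)^2+(S-t)\int_t^S\bigl(H[\varphi]^\pm(r,X_r,v_r)\bigr)^2\dd r\Bigr]\Bigr)^{1/2}.
\]
Then, for every $\delta>0$ and with $C_\delta$ independent of $\varphi,t,S,x$,
\[
-\delta(S-t)-C_\delta\inf_{v\in\U_t}\mathcal E^-(v)\le(u-\varphi)(t,x)\le\delta(S-t)+C_\delta\sup_{v\in\U_t}\mathcal E^+(v).
\]
\end{lemma}

\begin{proof}
By It\^o's formula, $\varphi(r,X_r)$ has drift $(\partial_t+\Lop)\varphi$. Its martingale integrands are $\sigma^\top D\varphi$ and $K^\varphi_r=\varphi(r,X_{r-}+\gamma)-\varphi(r,X_{r-})$. They are square integrable, and $\ang{\ell_r,K^\varphi_r}=\Cop\varphi(r,X_r,v_r)$ almost everywhere. Thus $V_r=Y_r^{t,x;v}-\varphi(r,X_r)$ has the form required in Lemma~\ref{lem:energy}, with
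\[
\alpha_r=f(r,X_r,Y_r,Z_r,\ang{\ell_r,K_r},v_r)-f(r,X_r,\varphi,\sigma^\top D\varphi,\Cop\varphi,v_r)+H[\varphi](r,X_r,v_r).
\]
By \eqref{eq:key}, $\pm V$ satisfies \eqref{eq:hyp} with $R_r=H[\varphi]^\pm(r,X_r,v_r)$. This process is in $L^2$, since $H[\varphi]$ has polynomial growth.

Theorem~\ref{thm:dpp}(i) gives $V_S\le(u-\varphi)(S,X_S)$. Apply \eqref{eq:en2} at time $t$, take expectations, and use $u(t,x)=\sup_v\E Y_t^{t,x;v}$. This proves the upper bound.

For the lower bound, replace $v$ by the control $v'$ of Theorem~\ref{thm:dpp}(ii) with $s=S$. This does not change $\mathcal E^-(v)$. Now $-V_S\le(u-\varphi)^-(S,X_S)+\varepsilon$ and $-V_t\ge(\varphi-u)(t,x)$. Apply \eqref{eq:en2} to $-V$, take expectations, and let $\varepsilon\downarrow0$.
\end{proof}

\begin{theorem}[Viscosity solution property]\label{thm:exist}
Under Assumption~\ref{ass}, the value function $u$ is continuous and is a viscosity solution of \eqref{eq:hjb}.
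\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:test}, with its parameter $\delta$ equal to $1$, to the constant function $\varphi=u(S,x)$. Bounding $\mathcal E^\pm$ by \eqref{eq:growth}, \eqref{eq:mom} and \eqref{eq:ureg}, we obtain for every $\delta>0$
\[
|u(t,x)-u(S,x)|\le C\delta+C_\delta(1+|x|^{p_0})\sqrt{S-t}.
\]
Together with \eqref{eq:ureg}, this shows that $u$ is continuous.

Let $\varphi$ touch $u$ from above or from below at $(t,x)$, with $t<T$. We may assume that $\varphi$ has bounded derivatives. Indeed, let $\vartheta\in C_c^\infty(\R^n;[0,1])$ equal $1$ on a large ball, and choose $C$ with $|u|\le C\ang\cdot$. With the appropriate sign, $\vartheta\varphi\pm(1-\vartheta)C\ang\cdot$ touches $u$ from the same side and has the same values of $H$ at $(t,x)$.

The function $G(r,x',a,v)=H[\varphi+a](r,x',v)$ is continuous, by dominated convergence. It has polynomial growth in $x'$, uniformly for bounded $a\in\R$. Let $c=\max_{v\in U}G(t,x,0,v)$, attained at $v^*$. For $S\in(t,T]$ put $\varphi^S(r,x')=\varphi(r,x')+c(S-r)$. Then
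\[
(u-\varphi^S)(t,x)=-c(S-t),\qquad H[\varphi^S](r,x',v)=G(r,x',c(S-r),v)-c .
\]
By continuity, polynomial growth and the compactness of $U$, there is $p\ge1$ with the following property. For every $\varepsilon>0$ there is a constant $C'_\varepsilon$ such that, for all $t\le r\le S$, $x'$ and $v$,
\[
|G(r,x',c(S-r),v)-G(t,x,0,v)|\le\varepsilon+C'_\varepsilon\bigl(S-t+|x'-x|^p\bigr).
\]
Hence \eqref{eq:mom} gives
\begin{equation}\label{eq:freeze}
\sup_{v\in\U_t}\ \sup_{t\le r\le S}\E\bigl|H[\varphi^S](r,X_r,v_r)-\bigl(G(t,x,0,v_r)-c\bigr)\bigr|^2\longrightarrow0\qquad\text{as }S\downarrow t.
\end{equation}

We apply Lemma~\ref{lem:test} to $\varphi^S$, which agrees with $\varphi$ at time $S$. If $\varphi\ge u$, the terminal term in $\mathcal E^+$ vanishes. Since $G(t,x,0,v_r)\le c$, \eqref{eq:freeze} gives $\sup_v\mathcal E^+(v)=o(S-t)$. Dividing the upper bound by $S-t$ and letting $S\downarrow t$, we get $-c\le\delta$. As $\delta$ is arbitrary, $c\ge0$.

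If $\varphi\le u$, the terminal term in $\mathcal E^-$ vanishes, and \eqref{eq:freeze} gives $\mathcal E^-(v^*)=o(S-t)$ for the constant control $v^*$. The lower bound gives $c\le\delta$ for every $\delta$, so $c\le0$.
\end{proof}

\section{Uniqueness of viscosity solutions}\label{sec:uniq}

We call a function \emph{twice differentiable} at a point if it has a second-order Taylor expansion there in all its variables. A function is \emph{semiconvex} if it becomes convex after adding $\Lambda|\cdot|^2$ for some $\Lambda>0$. Alexandrov's theorem states that a semiconvex function on a Euclidean space is twice differentiable almost everywhere \cite[Theorem~A.2]{CIL}.

If $\psi$ is continuous, and is twice differentiable at $\zeta=(t,x)$, the integrals in $H[\psi](\zeta,v)$ converge by (A3). Such a function can serve as a test function.

\begin{lemma}[Nonsmooth test functions]\label{lem:rough}
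Let $w$ be a subsolution on $I\times\R^n$, and let $J\subset I$ be an open interval. Suppose that $\psi\in C(J\times\R^n)$ satisfies $\psi\ge w$, with equality at a point $\zeta$ where $\psi$ is twice differentiable. Then $\sup_vH[\psi](\zeta,v)\ge0$. The symmetric statement holds for supersolutions.
\end{lemma}

\begin{proof}
Replace $\psi$ by $w+\vartheta(t)(\psi-w)$, where $0\le\vartheta\in C_c(J)$ equals $1$ near the time coordinate of $\zeta$. Then $\psi$ is continuous and $\psi\ge w$ on all of $I\times\R^n$. Write $\psi=P+g\,|\cdot-\zeta|^2$, where $P$ is the Taylor polynomial at $\zeta$ and $g$ is continuous with $g(\zeta)=0$. By a partition of unity there are smooth $g_m$ with $g\le g_m\le g+1/m$. The smooth function $\varphi_m=P+g_m|\cdot-\zeta|^2$ touches $w$ from above at $\zeta$, and $0\le\varphi_m-\psi\le|\cdot-\zeta|^2/m$. Hence $H[\varphi_m](\zeta,v)\to H[\psi](\zeta,v)$ uniformly in $v$.
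\end{proof}

We need Jensen's lemma \cite[Lemma~A.3]{CIL} with a global maximum in place of a local one, so we include the well-known contact set argument.

\begin{lemma}[Jensen's lemma]\label{lem:jensen}
Let $\Psi$ be a semiconvex function on a Euclidean space that attains its maximum. Let $\mathcal N$ be a null set and $0<\theta\le1/3$. There are $\xi\notin\mathcal N$ and $p$ with $|p|\le\theta$ such that
\[
\Psi(\xi)\ge\max\Psi-\theta,\qquad\Psi(\xi+\eta)\le\Psi(\xi)+p\cdot\eta+\theta|\eta|^2\quad\text{for all }\eta .
\]
\end{lemma}

\begin{proof}
Assume that the maximum is at $0$. Put $g=\Psi-\theta|\cdot|^2$, and choose $\Lambda>0$ with $g+\Lambda|\cdot|^2$ convex. For $|\pi|\le\theta^2$, let $\xi_\pi$ maximize $g(\xi)-\pi\cdot\xi$. Comparison with $\xi=0$ gives $|\xi_\pi|\le\theta$ and $\Psi(\xi_\pi)\ge\Psi(0)-\theta^3$. So $\xi_\pi$ and $p=\pi+2\theta\xi_\pi$ satisfy the required inequalities, and it remains to avoid $\mathcal N$.

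Write $\xi=\xi_\pi$ and $\xi'=\xi_{\pi'}$. Being semiconvex and touched from above by an affine function, $g$ is differentiable at $\xi$ with gradient $\pi$. Semiconvexity and the two maximality properties give
\begin{align*}
g(\xi)+\pi\cdot\eta-\Lambda|\eta|^2\le g(\xi+\eta)&\le g(\xi')+\pi'\cdot(\xi+\eta-\xi')\\
&\le g(\xi)+\pi'\cdot\eta+(\pi-\pi')\cdot(\xi'-\xi).
\end{align*}
Taking $\eta=(\pi-\pi')/(2\Lambda)$ yields $|\pi-\pi'|\le4\Lambda|\xi-\xi'|$. Thus a ball is a Lipschitz image of the set of all $\xi_\pi$, and this set cannot lie in $\mathcal N$.
\end{proof}

Let $\varrho(x)=1+\log(1+|x|^2)$. For $\nu\in\{1,2\}$, we say that $w$ has \emph{growth of order $\nu$} if $|w(t,x)|\le m\exp(m\varrho(x)^\nu)$ for some $m>0$. Order $1$ is polynomial growth. The continuous functions on $[0,T]\times\R^n$ with growth of order $2$ form the class $\Gamma$ of \cite{WZ}. For $\nu=2$ we use their additional hypothesis:
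\begin{enumerate}[label=(A\arabic*),start=8]
\item $|\gamma(t,x,v,e)|\le M_\gamma(1\wedge|e|)$ for some constant $M_\gamma$.
\end{enumerate}

\begin{lemma}[Reference function]\label{lem:ref}
Let $m>0$ and $\nu\in\{1,2\}$, and assume \textup{(A8)} if $\nu=2$. There is $\tau>0$ such that, for all $N\ge0$ and $S\in(0,T]$, some smooth function $\chi\ge\exp((m+1)\varrho^\nu)$ on $[(S-\tau)^+,S]\times\R^n$ satisfies
\[
\partial_t\chi+\Lop\chi+N\bigl(|\sigma^\top D\chi|+|\Cop\chi|\bigr)\le0\qquad\text{for all }v\in U.
\]
\end{lemma}

\begin{proof}
Take $\chi=\exp\bigl(\beta(S-t)+a(t)\varrho^\nu\bigr)$, where $\beta\ge0$ and $a(t)=m+1+(S-t)/\tau\in[m+1,m+2]$. In this proof, constants may depend on $m$ and $M_\gamma$, but not on $\beta,\tau,N,S$. Differentiation gives
\[
|D^i\chi|\le C\bigl(\varrho^{\nu-1}/\ang x\bigr)^i\chi,\qquad i=1,2 .
\]
The right side grows by at most a constant factor when $x$ is replaced by a point $x'$ of the segment $[x,x+\gamma]$. For $\nu=1$, this is because it is a multiple of $\ang x^{2a(t)-i}$, the exponent is positive, and $\ang{x'}\le C\ang x$. For $\nu=2$, it is because $|x'-x|\le M_\gamma$ and the functions $\varrho^2$, $\log\varrho$, $\log\ang\cdot$ are Lipschitz. Taylor's formula, (A2) and (A3) now give
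\[
|\Lop\chi|\le C_1\varrho^{2\nu-2}\chi,\qquad|\sigma^\top D\chi|+|\Cop\chi|\le C_1\varrho^{\nu-1}\chi .
\]
We have $\varrho^{2\nu-2}\le\varrho^\nu$, $NC_1\varrho^{\nu-1}\le\varrho^\nu+N^2C_1^2$, and $\partial_t\chi=-(\beta+\varrho^\nu/\tau)\chi$. It suffices to take $\tau=1/(C_1+1)$ and $\beta=N^2C_1^2$.
\end{proof}

\begin{theorem}[Comparison theorem]\label{thm:comp}
Under Assumption~\ref{ass}, let $u_1,u_2\in C(I\times\R^n)$ be a subsolution and a supersolution on $I\times\R^n$, with $u_1\le u_2$ at the right endpoint of $I$. Suppose that either
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item $u_1^++u_2^-$ has polynomial growth (for instance, $u_1$ is bounded above and $u_2$ below), or
\item $u_1^++u_2^-$ has growth of order $2$ and \textup{(A8)} holds.
\end{enumerate}
Then $u_1\le u_2$ on $I\times\R^n$.
\end{theorem}

\begin{proof}
Take $m,\nu$ from the growth bound and $\tau$ from Lemma~\ref{lem:ref}. Let $[S_0,S]\subset I$ have length at most $\tau$, and suppose that $u_1\le u_2$ at time $S$. By continuity and iteration, it suffices to show that $u_1\le u_2$ on $O=(S_0,S]\times\R^n$. Assume that this fails.

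\emph{Step 1: penalization.} Choose $\delta>0$ such that $u_1-u_2>2\delta T^2/(t-S_0)$ at some point of $O$. Let $N=N_\delta$ be as in \eqref{eq:key}, and let $\chi$ be the corresponding reference function. For a small constant $c>0$ put
\[
\bar\chi=c\chi+\frac{\delta T^2}{t-S_0},\qquad w_1=u_1-\bar\chi,\qquad w_2=-u_2-\bar\chi ,
\]
so that $M=\sup_O(w_1+w_2)>0$. By the growth bound, all superlevel sets of $w_1$ and $w_2$ are compact subsets of $O$. Moreover,
\begin{equation}\label{eq:strict}
\partial_t\bar\chi+\Lop\bar\chi+N\bigl(|\sigma^\top D\bar\chi|+|\Cop\bar\chi|\bigr)\le-\delta\qquad\text{on }O\times U.
\end{equation}
These objects stay fixed, and from now on $C$ may depend on them.

\emph{Step 2: choice of points.} For $\varepsilon>0$ and an integer $j\ge3$, let $q(t,x)=jt^2+|x|^2/\varepsilon$. For $\xi,\xi_1,\xi_2\in\R^{1+n}$ define
\[
\hat w_i(\xi)=\max_{\zeta\in O}\{w_i(\zeta)-q(\zeta-\xi)\},\qquad\Psi(\xi_1,\xi_2)=\hat w_1(\xi_1)+\hat w_2(\xi_2)-q(\xi_1-\xi_2).
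\]
Each $\hat w_i+q$ is convex, so $\Psi$ is semiconvex. By the compactness of the superlevel sets, $\Psi$ attains its maximum, which is at least $M$. By Alexandrov's theorem and Lemma~\ref{lem:jensen} with $\theta=1/j$, we can fix a point $(\xi_1,\xi_2)$ as in that lemma such that $\hat w_i$ is twice differentiable at $\xi_i$ for $i=1,2$. The vector $p$ of the lemma is then the gradient of $\Psi$ at this point. Let $\zeta_i=(t_i,x_i)$ attain the maximum in $\hat w_i(\xi_i)$, and put
\[
Q=q(\zeta_1-\xi_1)+q(\xi_1-\xi_2)+q(\xi_2-\zeta_2).
\]
Then
\begin{equation}\label{eq:Q}
w_1(\zeta_1)+w_2(\zeta_2)-Q\ge M-1/j,\qquad q(\zeta_1-\zeta_2)\le3Q .
\end{equation}
So the $\zeta_i$ stay in a fixed compact subset of $O$, and $Q$ is bounded. As $(\varepsilon,1/j)\to0$ we get $\zeta_1-\zeta_2\to0$. Hence $\limsup(w_1(\zeta_1)+w_2(\zeta_2))\le M$, and \eqref{eq:Q} gives
\begin{equation}\label{eq:small}
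Q+|x_1-x_2|\longrightarrow0\qquad\text{as }(\varepsilon,1/j)\to0 .
\end{equation}
At every limit point of the $\zeta_i$ we have $u_1-u_2\ge M$. Thus, for small $\varepsilon$ and large $j$, we have $t_1,t_2<S$ and $u_1(\zeta_1)>u_2(\zeta_2)$.

\emph{Step 3: test functions.} The function $\psi_i(\zeta)=\hat w_i(\zeta-\zeta_i+\xi_i)+q(\zeta_i-\xi_i)$ satisfies $\psi_i\ge w_i$ on $O$, with equality at $\zeta_i$, and is twice differentiable there. Let $(a_i,p_i)$ be its time and space derivatives at $\zeta_i$, and let
\[
r_i(\eta)=\psi_i(t_i,x_i+\eta)-\psi_i(\zeta_i)-p_i\cdot\eta,\qquad\eta\in\R^n.
\]
The two blocks of the gradient of $\Psi$ add up to $(a_1+a_2,p_1+p_2)$. Lemma~\ref{lem:jensen} therefore gives $|a_1+a_2|\le2/j$, $|p_1+p_2|\le2/j$, and
\begin{equation}\label{eq:couple}
r_1(\eta)+r_2(\eta')\le\frac{|\eta-\eta'|^2}{\varepsilon}+\frac{|\eta|^2+|\eta'|^2}{j}\qquad\text{for all }\eta,\eta'\in\R^n.
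\end{equation}
The convexity of $\hat w_i+q$ gives $r_i(\eta)\ge-|\eta|^2/\varepsilon$. Setting one increment to zero in \eqref{eq:couple}, we conclude that $|r_i(\eta)|\le(1+1/\varepsilon)|\eta|^2$. Finally, $w_i(\zeta_i)-q(\zeta_i-\cdot)$ touches $\hat w_i$ from below at $\xi_i$. So $p_i$ is the spatial gradient of $q$ at $\zeta_i-\xi_i$, and $\varepsilon|p_i|^2\le4Q$. With \eqref{eq:Q}, this gives
\begin{equation}\label{eq:p}
|x_1-x_2|^2/\varepsilon+|p_1|\,|x_1-x_2|\le CQ .
\end{equation}

The function $\psi_1+\bar\chi$ touches $u_1$ from above at $\zeta_1$, and $-\psi_2-\bar\chi$ touches $u_2$ from below at $\zeta_2$. By Lemma~\ref{lem:rough} with $J=(S_0,S)$, there is $v\in U$ such that
\begin{equation}\label{eq:visc}
\begin{split}
-\frac1j\le{}&\sum_{i=1}^2(\partial_t+\Lop)(\psi_i+\bar\chi)(\zeta_i,v)\\
&+f(\zeta_1,u_1(\zeta_1),z_1,k_1,v)-f(\zeta_2,u_2(\zeta_2),-z_2,-k_2,v).
\end{split}
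\end{equation}
Here $z_i=\sigma_i^\top(p_i+D\bar\chi(\zeta_i))$ and $k_i=\Cop(\psi_i+\bar\chi)(\zeta_i,v)$, and $b_i,\sigma_i,\gamma_i,\ell_i$ denote the coefficients at $(\zeta_i,v)$.

\emph{Step 4: the contradiction.} Fix a small $\varepsilon$. Below, $o(1)$ refers to $j\to\infty$, and $C$ is independent of $\varepsilon$ and $j$. By Step~3, $p_i$, $z_i$, $k_i$ and $\|r_i(\gamma_i)\|$ are bounded in $j$. By \eqref{eq:Q}, $t_1-t_2=o(1)$. The coefficients $\gamma$ and $\ell$ are continuous as maps into $L^2(\lambda)$, by dominated convergence. Uniform continuity on compact sets, (A2) and (A3) give
\[
|b_1-b_2|+|\sigma_1-\sigma_2|+\|\gamma_1-\gamma_2\|\le C|x_1-x_2|+o(1),\qquad\|\ell_1-\ell_2\|=o(1).
\]

We use \eqref{eq:couple} in two ways. For the jump terms, take $(\eta,\eta')=(\gamma_1(e),\gamma_2(e))$ and integrate against $\lambda$ or $\ell_1\lambda$, recalling that $0\le\ell_1\le L$. For the diffusion terms, take $s$ times corresponding columns of $\sigma_1$ and $\sigma_2$, divide by $s^2$, let $s\to0$, and sum over the columns. Together with \eqref{eq:p}, this yields
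\begin{align*}
\sum_i(\partial_t+\Lop)\psi_i(\zeta_i,v)&\le p_1\cdot(b_1-b_2)+\frac{|\sigma_1-\sigma_2|^2+\|\gamma_1-\gamma_2\|^2}{\varepsilon}+o(1)\le CQ+o(1),\\
\sum_i\Cop\psi_i(\zeta_i,v)&=\bigl\langle\ell_1,\ r_1(\gamma_1)+r_2(\gamma_2)+p_1\cdot(\gamma_1-\gamma_2)\bigr\rangle+o(1)\le CQ+o(1),\\
|\sigma_1^\top p_1+\sigma_2^\top p_2|&\le|p_1|\,|\sigma_1-\sigma_2|+o(1)\le CQ+o(1).
\end{align*}

The arguments of $f$ in \eqref{eq:visc} are bounded in $j$, so replacing its time argument $t_2$ by $t_1$ costs $o(1)$. Since $u_1(\zeta_1)>u_2(\zeta_2)$, \eqref{eq:key} bounds the second line of \eqref{eq:visc} by
\begin{multline*}
\delta+N\bigl(|x_1-x_2|+|z_1+z_2|+(k_1+k_2)^+\bigr)+o(1)\\
\le\delta+N\sum_i\bigl(|\sigma^\top D\bar\chi|+|\Cop\bar\chi|\bigr)(\zeta_i,v)+C(Q+|x_1-x_2|)+o(1).
\end{multline*}
Insert these bounds in \eqref{eq:visc}. By \eqref{eq:strict}, the terms containing $\bar\chi$ add up to at most $-2\delta$. Hence
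\[
\delta\le C(Q+|x_1-x_2|)+o(1).
\]
Letting $j\to\infty$ and then $\varepsilon\downarrow0$ contradicts \eqref{eq:small}.
\end{proof}

\begin{theorem}[Uniqueness]\label{thm:uniq}
Under Assumption~\ref{ass}, the value function is the only viscosity solution of \eqref{eq:hjb} with polynomial growth. If \textup{(A8)} also holds, it is the only viscosity solution in $\Gamma$.
\end{theorem}

\begin{proof}
The value function is a solution with linear growth, by Theorems~\ref{thm:dpp} and~\ref{thm:exist}. Given another solution in the stated class, apply Theorem~\ref{thm:comp} on $I=[0,T]$ in both directions.
\end{proof}

\end{document}
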